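\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{ex}}

\title{Preferred Histories without Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the preferred history semantics of Berger, Lehmann and Schlechta, an agent ranks the possible histories of the world. Its next beliefs may depend on more than its present beliefs and the new observation. For a finite set of models, we determine the operators for which they do not. Such a memoryless operator comes from a ranking of histories iff it satisfies the AGM postulates, the first postulate of Darwiche and Pearl, and two new conditions on triples of models. No loop condition is needed. Each of these operators follows a fixed, possibly transfinite, script of expected situations. On $k\ge 3$ models, exactly $\lfloor (e-1)\,k!\rfloor$ of them start from the trivial belief set, and exactly $2\cdot k!+1$ can be defined with natural numbers as ranks. Those whose beliefs are always complete correspond to hierarchies of cycles with a starting model.
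\end{abstract}

\section{Introduction}

\subsection{Overview}

Berger, Lehmann and Schlechta~\cite{BLS} describe an agent that makes reliable observations of a changing world. The agent ranks all finite histories, always preferring a part of a history to the whole. It believes that the world is now at the end of one of the best histories that explain its observations. The authors stress that the epistemic state of such an agent is richer than its belief set: two sequences of observations may lead to the same beliefs, and yet to different reactions to the next observation.

This does not happen for every ranking. We ask for the exceptions. {\em Which preferred history agents need to remember nothing but their current beliefs?} Equivalently, which rules for changing belief sets, applied one step at a time, always agree with a single ranking of whole histories?

We answer this for every finite set of models (Theorem~\ref{th:main}). Two of the conditions are expected: the AGM postulates, and postulate (C1) of Darwiche and Pearl. They are not sufficient. One further condition restricts the occasions on which the agent may hesitate between two models. Another forbids a cyclic pattern among three models in the same belief set. Section~2 shows that the four conditions are necessary, and Section~3 that they are sufficient.

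The proof also explains how these agents work. Each has a {\em script}, a well-ordered list of situations through which it expects the world to pass. When surprised, it advances to the first entry that fits the observation. A history is ranked by how far it forces the script to advance, and then by its length.

Section~4 describes three classes explicitly. Let $k\ge3$ be the number of models.
\begin{itemize}
\item An agent without memory that starts with no information must resolve all surprises by one fixed preorder of models, with ties only at the lowest level. There are $\lfloor(e-1)\,k!\rfloor$ such operators.
\item If its beliefs are always complete, it moves through a hierarchy of nested cycles, and every hierarchy occurs. For complete beliefs we also characterize the larger class of operators that may have memory, but ignore observations they already believe.
\item If its ranks are natural numbers, then it either discards all its beliefs at every surprise, or goes round a single cycle of all the models. There are $2\cdot k!+1$ such operators.
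\end{itemize}

\subsection{Belief Change with and without Memory}

The representation theorem of~\cite{BLS} concerns sequences of one fixed length, and does not impose the preference for sub-histories. Like the theorems of Lehmann, Magidor and Schlechta~\cite{LMS} from which it descends, it uses a condition on loops of unbounded size. For the distance operators of~\cite{LMS} on an infinite set of models, Ben-Naim~\cite{BN}, extending work of Schlechta, proved that no finite universally quantified condition can take the place of the loops. We treat a narrower class of operators than~\cite{BLS}. For that class we obtain one ranking for all lengths, which does prefer sub-histories, from conditions of bounded size.

Freund and Lehmann~\cite{FL} iterate AGM revisions on belief sets. They add the postulate that a revision contradicting the old beliefs does not depend on them. They prove that this implies (C1), and that the resulting revisions correspond to rational, consistency-preserving relations. In our setting these are total preorders of models. Theorem~\ref{th:blank} determines which of their revisions, started from the trivial belief set, have a preferred history semantics.

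The way we run a script is taken from Lehmann's widening ranked models~\cite{Leh}, which represent his postulates (I1)--(I7). In those models the entries grow with time. We drop that requirement, and so need a different construction. The hierarchies of Section~4 are borrowed from Freidlin and Wentzell~\cite{FW}, who use them to describe the order in which a weakly perturbed system visits its stable states.

Preferences on trajectories are also studied by Dupin de Saint-Cyr and Lang~\cite{DL}, and by Friedman and Halpern~\cite{FH}. The latter recover Katsuno--Mendelzon update, in which the belief set does determine the next step, from a plausibility measure on runs. That kind of update does not in general satisfy the AGM postulates, and so lies outside the ranked semantics considered here.

\subsection{Rankings of Histories}

Fix a finite set $X$ of $k\ge2$ models. As in~\cite{BLS}, formulas and theories are identified with their sets of models, and a singleton with its element. An {\em observation} is a non-empty set $A\subseteq X$. Finite sequences of observations are written $\sigma,\tau$, and the empty sequence is $\eps$. An {\em operator} assigns to every $\sigma$ a non-empty set $[\sigma]\subseteq X$, the belief set after $\sigma$. The trivial belief set is $X$.

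A {\em history} is a finite non-empty sequence of models. It can also be read as a sequence of singleton observations.

\begin{definition}[\cite{BLS}]
A history $m_1\cdots m_p$ {\em explains} $A_1\cdots A_n$ iff there are $1\le i_1\le\dots\le i_n\le p$ with $m_{i_j}\in A_j$ for all $j$. A {\em ranking} is a map $r$ from histories to a well-ordered set such that $r(h')<r(h)$ whenever $h'$ is a proper subsequence of $h$. The histories of least rank among those that explain $\sigma$ are {\em preferred} for $\sigma$. An operator is a {\em preferred history operator} iff, for some ranking, every $[\sigma]$ is the set of last models of the histories preferred for $\sigma$.
\end{definition}

\subsection{Basic Definitions and Postulates}

\begin{definition}
An operator is {\em memoryless} iff $[\sigma]=[\tau]$ implies $[\sigma\cdot A]=[\tau\cdot A]$ for all $A$. A set of the form $K=[\sigma]$ is {\em attainable}. For a memoryless operator we then write $K*A$ for $[\sigma\cdot A]$.
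\end{definition}

Say that $\sigma$ is {\em clear of} a model $a$ iff $\sigma$ is empty or its last observation does not contain $a$. The following postulates make sense for any operator.
\begin{description}
\item[(C1)] If $B\subseteq A$, then $[\sigma\cdot A\cdot B\cdot\tau]=[\sigma\cdot B\cdot\tau]$.
\item[(I4)] If $[\sigma]\subseteq A$, then $[\sigma\cdot A\cdot\tau]=[\sigma\cdot\tau]$.
\item[(Tie)] Let $a,b,c$ be distinct, and let $\sigma$ be clear of $a$. If $[\sigma\cdot a\cdot\{b,c\}]=\{b,c\}$, then $b\in[\sigma\cdot\{a,b\}]$.
\end{description}
The first comes from~\cite{DP}, the second from~\cite{Leh}. For memoryless operators we use two more. One is the usual semantic form~\cite{KM} of the postulates of~\cite{AGM}, required only at attainable sets.
\begin{description}
\item[(AGM)] For each attainable $K$ there is a total preorder $\le_K$ on $X$, whose minimal elements form $K$, such that $K*A=\min(A,\le_K)$ for all $A$.
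\end{description}
Under (AGM), $K*A=K\cap A$ whenever this is non-empty. Hence (I4) holds, and non-empty subsets of attainable sets are attainable. All singletons are attainable as well. We write $<_K$ and $\sim_K$ for the strict and symmetric parts of $\le_K$. Three distinct models form a {\em triangle} iff they can be named $a,b,c$ so that
\[
b<_a c,\qquad c<_b a,\qquad a<_c b .
\]
\begin{description}
\item[(Tri)] No attainable set contains a triangle.
\end{description}
For a memoryless operator satisfying (AGM), postulate (C1) says that $(K*A)*B=K*B$ for $B\subseteq A$. Since $K=[\sigma]$ implies $K=[\sigma\cdot K]$, postulate (Tie) takes the following form:
\begin{quote}
If $b\sim_a c$ and $b\ne c$, then $b\le_K a$ for $K=[\eps]$, and for every attainable $K$ with $a\notin K$. In particular $b\le_x a$ for all $x\ne a$.
\end{quote}

\section{Some Logical Properties of Memoryless Updates}

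Given a ranking, let $\rho(\sigma)$ be the least rank of a history that explains $\sigma$. Our first lemma does not assume lack of memory.

\begin{lemma}\label{le:rho}
Every ranking and its operator have the following properties.
\begin{enumerate}
\item If $B\subseteq A$, then $\sigma\cdot A\cdot B\cdot\tau$ and $\sigma\cdot B\cdot\tau$ have the same explaining histories. In particular (C1) holds.
\item Deleting an observation does not increase $\rho$, and $\rho(\sigma\cdot A\cdot\tau)=\min_{x\in A}\rho(\sigma\cdot x\cdot\tau)$.
\item $[\sigma]=\{x:\rho(\sigma\cdot x)=\rho(\sigma)\}$, and $[\sigma\cdot A]$ consists of those $x\in A$ for which $\rho(\sigma\cdot x)$ is least.
\item If $a\ne b$, then $\rho(\sigma\cdot a)<\rho(\sigma\cdot a\cdot b)$. If moreover $\sigma$ is clear of $a$, then $\rho(\sigma\cdot b)<\rho(\sigma\cdot a\cdot b)$.
\end{enumerate}
\end{lemma}

The first three parts restate arguments of \cite[Section~2]{BLS} in terms of $\rho$.

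\begin{proof}
Parts 1 and 2 follow from the definition of explanation.

A history preferred for $\sigma\cdot A$ ends in $A$, since otherwise a proper initial part of it would explain $\sigma\cdot A$. So, if $\rho(\sigma\cdot x)=\rho(\sigma)$, a history preferred for $\sigma\cdot x$ ends in $x$ and is preferred for $\sigma$. Conversely, a history that is preferred for $\sigma$ and ends in $x$ explains $\sigma\cdot x$. This proves the first statement of part~3. Applying it to $\sigma\cdot A$, and using parts 1 and 2, gives the second.

The first inequality of part 4 holds because $b\notin[\sigma\cdot a]$. For the second, take a history preferred for $\sigma\cdot a\cdot b$, with $a$ matched at place $i$. The observations of $\sigma$ are matched strictly before $i$, and $b$ strictly after. Deleting place $i$ gives a better history that explains $\sigma\cdot b$.
\end{proof}

\begin{lemma}\label{le:agm}
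A memoryless preferred history operator satisfies (AGM), and hence (I4).
\end{lemma}

\begin{proof}
For $K=[\sigma]$, put $x\le_K y$ iff $\rho(\sigma\cdot x)\le\rho(\sigma\cdot y)$, and use Lemma~\ref{le:rho}(3).
\end{proof}

\begin{lemma}\label{le:tie}
A preferred history operator that satisfies (I4) satisfies (Tie).
\end{lemma}

This property rests on the strictness of inertia. An agent that expects $a$ before $b$ must still regard a detour through $a$ as worse than going to $b$ directly.

\begin{proof}
Suppose $\sigma$ is clear of $a$ and $[\sigma\cdot a\cdot\{b,c\}]=\{b,c\}$, but $[\sigma\cdot\{a,b\}]=\{a\}$. By (I4) and (C1),
\[
[\sigma\cdot\{a,b\}\cdot\{b,c\}]=[\sigma\cdot\{a,b\}\cdot a\cdot\{b,c\}]=[\sigma\cdot a\cdot\{b,c\}]=\{b,c\}.
\]
Parts 1--3 of Lemma~\ref{le:rho} now give
\begin{align*}
\rho(\sigma\cdot b)&=\rho(\sigma\cdot\{a,b\}\cdot b)=\rho(\sigma\cdot\{a,b\}\cdot c)\\
&=\min\{\rho(\sigma\cdot a\cdot c),\rho(\sigma\cdot b\cdot c)\}
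=\min\{\rho(\sigma\cdot a\cdot b),\rho(\sigma\cdot b\cdot c)\}.
\end{align*}
By part 4, both terms of the last minimum exceed $\rho(\sigma\cdot b)$, a contradiction.
\end{proof}

\begin{lemma}\label{le:tri}
A memoryless preferred history operator satisfies (Tri).
\end{lemma}

Triangles as such are allowed, as Section~4 will show. The agent only may not consider all three corners possible at once.

\begin{proof}
Let $a,b,c\in[\sigma]$ form a triangle. Then $[\sigma\cdot\{a,b\}\cdot\{a,c\}]=\{a\}$ and $a*\{b,c\}=\{b\}$. By Lemma~\ref{le:rho},
\begin{align*}
\rho(\sigma\cdot\{a,c\}\cdot b)&\le\rho(\sigma\cdot\{a,b\}\cdot\{a,c\}\cdot b)\\
&<\rho(\sigma\cdot\{a,b\}\cdot\{a,c\}\cdot c)=\rho(\sigma\cdot\{a,b\}\cdot c).
\end{align*}
Rotating the three names yields the impossible chain
\[
\rho(\sigma\cdot\{a,c\}\cdot b)<\rho(\sigma\cdot\{a,b\}\cdot c)<\rho(\sigma\cdot\{b,c\}\cdot a)<\rho(\sigma\cdot\{a,c\}\cdot b).\qedhere
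\]
\end{proof}

The last lemma of this section uses postulates only.

\begin{lemma}\label{le:c1}
Let a memoryless operator satisfy (AGM) and (C1).
\begin{enumerate}
\item If $x*(A\cup\{y\})=\{y\}$, then $x*A=y*A$.
\item If $K$ is attainable, $x\in K$ and $K\cap A=\emptyset$, then $K*A=x*A$.
\item If $\{x,y\}$ is attainable, then $\le_x$ and $\le_y$ agree on $X\setminus\{x,y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is an instance of (C1). So is part 2, since $K*(A\cup\{x\})=\{x\}$. Part~3 follows from part 2 with $K=\{x,y\}$.
\end{proof}

\section{A Representation Theorem}

\subsection{Introduction}

We first check that neither new postulate can be omitted. We then introduce scripts, and decide which scripts can be turned into rankings. Finally, we build a script from the four postulates.

\subsection{The Known Postulates are not Sufficient}

Let $X=\{a,b,c\}$ and $[\eps]=X$. A memoryless operator satisfying (AGM) is then given by saying how each model compares the other two. Every choice satisfies (C1). Indeed, $(K*A)*B=K*B$ is immediate if $A=X$, if $B=A$, or if $B$ is a singleton, and no other case of $B\subseteq A$ arises.

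The choice $b\sim_a c$, $a<_b c$, $a<_c b$ satisfies (Tri) and violates (Tie). It is the Freund--Lehmann revision for the preorder $a<b\sim c$. The choice $b<_a c$, $c<_b a$, $a<_c b$ satisfies (Tie) and violates (Tri). By Section~2, neither is a preferred history operator.

\subsection{Scripts}

\begin{definition}
A {\em script} is a sequence $(M_t)_{t<\lambda}$ of non-empty subsets of $X$, where $\lambda$ is a limit ordinal, such that each model lies in $M_t$ for cofinally many $t$. A {\em position} is a pair $(t,K)$ with $\emptyset\ne K\subseteq M_t$. An observation $A$ leads from $(t,K)$
\begin{itemize}
\item to $(t,K\cap A)$, if $K\cap A\ne\emptyset$ (a {\em mild} step);
\item otherwise to $(u,M_u\cap A)$, where $u>t$ is least with $M_u\cap A\ne\emptyset$ (a {\em severe} step).
\end{itemize}
Let $p(\sigma)=(d(\sigma),[\sigma])$ be the position to which $\sigma$ leads from $(0,M_0)$. This defines the {\em operator of the script}. We call $d(\sigma)$ the {\em date} of $\sigma$.
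\end{definition}

The operator of a script need not be memoryless, since the date is part of the position. Order positions by
\[
(t,K)\sqsubseteq(u,L)\quad\mbox{iff}\quad t<u,\ \mbox{ or }\ t=u\mbox{ and }K\supseteq L .
\]
The starting position is the least one. Inspection of the two kinds of step shows that
\begin{equation}\label{eq:least}
\mbox{$A$ leads from $p$ to the least position $(u,L)\sqsupseteq p$ with $L\subseteq A$.}
\end{equation}
Call a history $h$ {\em punctual} for $\sigma$ iff it explains $\sigma$ and $d(h)=d(\sigma)$.

\begin{lemma}\label{le:punctual}
The operator of a script satisfies (I4). If $h$ explains $\sigma$, then $d(\sigma)\le d(h)$. The last models of the histories punctual for $\sigma$ are exactly the members of $[\sigma]$.
\end{lemma}

\begin{proof}
An observation containing the current belief set leaves the position unchanged. This gives (I4).

Let $h=m_1\cdots m_q$ explain $\sigma=A_1\cdots A_n$ by means of $i_1\le\dots\le i_n$. Induction on $j$, using~(\ref{eq:least}), gives $p(A_1\cdots A_j)\sqsubseteq p(m_1\cdots m_{i_j})$. Thus $p(\sigma)\sqsubseteq p(h)$. So $d(\sigma)\le d(h)$, and equality implies $m_q\in[\sigma]$.

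For $y\in[\sigma]$, we find a punctual history ending in $y$ by induction on the length of $\sigma$. If $\sigma=\eps$, take $y$. Let $\sigma=\sigma'\cdot A$. If the last step is mild, take the history found for $\sigma'$ and $y$. If it is severe, take any $h'$ punctual for $\sigma'$. It does not end in $y$, and $d(\sigma)$ is the first date after $d(\sigma')$ at which $y$ occurs. Hence $h'\cdot y$ is punctual for $\sigma$.
\end{proof}

The date is not yet a ranking, because a history may have the same date as one of its parts. We break such ties by length. This could remove models from a belief set, and the next theorem says that (Tie) is exactly what prevents it.

\begin{theorem}\label{th:script}
The operator of a script is a preferred history operator iff it satisfies (Tie). In that case it is defined by the ranking $r(h)=(d(h),|h|)$, where $|h|$ is the length of $h$ and pairs are ordered lexicographically.
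\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{le:tie} and~\ref{le:punctual}. Assume (Tie). A history explains each of its subsequences, so $r$ is a ranking by Lemma~\ref{le:punctual}. The histories preferred for $\sigma$ are the shortest punctual ones. For $y\in[\sigma]$, let $\ell(\sigma,y)$ be the least length of a history that is punctual for $\sigma$ and ends in $y$. It suffices to show that this number does not depend on $y$. We do so by induction on the length of $\sigma$, and call the common value $\ell(\sigma)$.

Clearly $\ell(\eps)=1$. Let $\sigma=A_1\cdots A_n\cdot A$, put $\sigma_i=A_1\cdots A_i$, and let $p(\sigma_n)=(t,K)$. If the last step is mild, a history ending in $A$ is punctual for $\sigma$ iff it is punctual for $\sigma_n$. Hence $\ell(\sigma)=\ell(\sigma_n)$.

Suppose the last step is severe, and put $u=d(\sigma)$. We may assume that $[\sigma]$ has at least two elements. Fix $b\in[\sigma]$. We shall prove
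\begin{equation}\label{eq:ell}
\ell(\sigma,b)=\ell(\sigma_n)+1 .
\end{equation}
The inequality $\le$ follows from the last step in the proof of Lemma~\ref{le:punctual}. For the converse, choose $c\in[\sigma]\setminus\{b\}$ and $a\in K$. The three models are distinct. Both $b$ and $c$ occur at date $u$, and neither occurs strictly between $t$ and $u$. Therefore
\begin{equation}\label{eq:fork}
\mbox{if $t\le s<u$ and $z\ne b,c$, then $\{b,c\}$ leads from $(s,\{z\})$ to $(u,\{b,c\})$.}
\end{equation}

{\em Claim 1. No history has a date strictly between $t$ and $u$.}

Otherwise let $g\cdot z$ be a shortest such history, with $g$ possibly empty. Then $z\ne b,c$. We find a sequence $\tau$ of date $t$ that ends with a singleton $x\ne z$. If $z\ne a$, take $\tau=\sigma_n\cdot a$. If $z=a$, take $\tau=g$. In this case $d(g)\le t$ by minimality, while $p(g)\not\sqsubseteq(t,\{a\})$ by~(\ref{eq:least}). So $g$ is non-empty, has date $t$, and does not end in $a$.

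Pick $y\in\{b,c\}\setminus\{x\}$. From $p(\tau)=(t,\{x\})$, both $z$ and $\{z,y\}$ lead to a position $(s,\{z\})$ with $t<s<u$. By~(\ref{eq:fork}), $[\tau\cdot z\cdot\{b,c\}]=\{b,c\}$. But $y\notin[\tau\cdot\{z,y\}]$, contradicting (Tie).

\smallskip
{\em Claim 2. There is an $i$, $1\le i\le n$, with $d(\sigma_i)=t$ and $b\notin A_i$.}

Suppose not. The set $K$ is the intersection of $M_t$ with all $A_i$ such that $d(\sigma_i)=t$. As $b\notin K$, we get $b\notin M_t$. If $t=0$, let $\tau=\eps$. Otherwise let $j$ be least with $d(\sigma_j)=t$, choose $x\in[\sigma_{j-1}]$, and let $\tau=\sigma_{j-1}\cdot x$. Here $a,b\in A_j$ and $x\notin A_j$, and no member of $A_j$ occurs strictly between $d(\tau)$ and $t$. In both cases $\tau$ is clear of $a$, and
\[
p(\tau\cdot a)=p(\tau\cdot\{a,b\})=(t,\{a\}).
\]
Together with~(\ref{eq:fork}), this contradicts (Tie).

\smallskip
Now let $h$ be a shortest history that is punctual for $\sigma$ and ends in $b$. Take $i$ as in Claim~2. Since $b\notin A_i$, we have $h=h'\cdot b$, where $h'$ is non-empty and explains $\sigma_i$. Thus $d(h')\ge t$. By minimality $h'$ does not end in $b$, so $d(h')<d(h)=u$. By Claim~1, $h'$ is punctual for $\sigma_i$. The steps from $\sigma_i$ to $\sigma_n$ are mild, so $|h'|\ge\ell(\sigma_i)=\ell(\sigma_n)$. This proves~(\ref{eq:ell}).
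\end{proof}

\subsection{The Theorem}

\begin{theorem}\label{th:main}
For a memoryless operator on a finite set of $k\ge2$ models, the following are equivalent.
\begin{enumerate}
\item It is a preferred history operator.
\item It satisfies (AGM), (C1), (Tie) and (Tri).
\item It satisfies (Tie) and is the operator of a script of length at most $\omega^{k-1}$.
\end{enumerate}
\end{theorem}

\noindent{\em Proof.}
Soundness, that is, the implication from 1 to 2, was shown in Section~2. Theorem~\ref{th:script} leads from 3 to 1. So assume 2. We must construct a script.

Let $S(x)=x*(X\setminus\{x\})$ be the set of models expected immediately after $x$. Call a non-empty set $M$ {\em coherent} iff its two-element subsets are attainable and it contains no triangle. Attainable sets are coherent, by (Tri). An agent at an entry $M$ of the script may come to believe any single member of $M$, so the next entry has to suit all of them. The following lemma provides such an entry.

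\begin{lemma}\label{le:next}
For every coherent $M$ there is a coherent $M^+$ such that, for each $x\in M$, the set $M^+\setminus\{x\}$ is empty or equal to $S(x)$. If $M=\{x\}$, one may take $M^+=S(x)$.
\end{lemma}

\begin{proof}
First, for distinct $x,y\in M$,
\begin{equation}\label{eq:twin}
S(x)\ne\{y\}\quad\mbox{implies}\quad S(y)\setminus\{x\}\subseteq S(x).
\end{equation}
Indeed, let $Z=X\setminus\{x,y\}$. The hypothesis says that $S(x)$ meets $Z$. So $S(x)\cap Z=x*Z=y*Z$, by Lemma~\ref{le:c1}(3). The set $S(y)\setminus\{x\}=S(y)\cap Z$ is empty or equal to $y*Z$.

{\em Case 1: there are no $x,y\in M$ with $S(x)=\{y\}$.} This includes the case where $M$ is a singleton. Put $M^+=\bigcup_{y\in M}S(y)$. By~(\ref{eq:twin}), $M^+\setminus\{x\}=S(x)$ for every $x\in M$.

To check coherence, let $P\subseteq M^+$ have two or three elements. If some $x\in M$ lies outside $P$, then $P\subseteq S(x)$. So $P$ is attainable, and is not a triangle. Otherwise $M\subseteq P\subseteq M^+$, which forces $|M|\ge2$. If $|P|=2$, then $P=M$ is attainable. If $|P|=3$, any $x\in M$ regards the other two members of $P$ as tied, so $P$ is not a triangle.

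{\em Case 2: $S(a)=\{b\}$ for some $a,b\in M$.} If $M=\{a,b\}$, put $M^+=\{b\}$. Otherwise let $c\in M\setminus\{a,b\}$. By~(\ref{eq:twin}), $S(c)\subseteq\{a,b\}$. Thus $S(c)=c*\{a,b\}$, and by Lemma~\ref{le:c1}(3) this set does not depend on the choice of $c$. Put $M^+=S(c)$. It is attainable, hence coherent.

The requirement on $M^+\setminus\{x\}$ holds for every $x\ne b$. It holds for $x=b$ if $a\notin S(c)$. So suppose $a\in S(c)$. We must show $S(b)=\{a\}$. By~(\ref{eq:twin}) applied to $c$ and $b$, we have $S(b)\subseteq\{a,c\}$. There are three possibilities to exclude.
\begin{itemize}
\item If $S(b)=\{a,c\}$, then (Tie) gives $c\le_a b$, contrary to $S(a)=\{b\}$.
\item If $S(b)=\{c\}$ and $S(c)=\{a,b\}$, then (Tie) gives $a\le_b c$, contrary to $S(b)=\{c\}$.
\item If $S(b)=\{c\}$ and $S(c)=\{a\}$, then $a,b,c$ form a triangle in $M$.\qedhere
\end{itemize}
\end{proof}

We return to the theorem. Starting with $M_0=[\eps]$, we define coherent sets $M_t$ by transfinite recursion, so that the following holds.
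\begin{description}
\item[$(P_t)$] Let $s<t$, $x\in M_s$ and $x\notin A$. If $A$ meets $M_t$, but meets no $M_v$ with $s<v<t$, then $x*A=A\cap M_t$.
\end{description}
The statements $(P_v)$ for $v\le t$ have this consequence.
\begin{description}
\item[$(Q_t)$] Let $s<t$, $x\in M_s$, $y\in M_t$ and $x\notin A$. If $A$ meets no $M_v$ with $s<v\le t$, then $x*A=y*A$.
\end{description}
For $y=x$ there is nothing to show. Otherwise let $v>s$ be least with $y\in M_v$. Then $(P_v)$ gives $x*(A\cup\{y\})=\{y\}$, and Lemma~\ref{le:c1}(1) applies.

{\em Successor stages.} For $t=u+1$, put $M_t=M_u^+$. Let $s,x,A$ be as in $(P_t)$. Take $y=x$ if $s=u$, and any $y\in M_u$ otherwise. Then $y\notin A$ and $x*A=y*A$, by $(Q_u)$ in the second case. Since $A$ meets $M_t\setminus\{y\}$, this set equals $S(y)$. Hence $y*A=A\cap S(y)=A\cap M_t$.

{\em Limit stages.} Let $Y_t$ be the set of models that occur cofinally below $t$. As $X$ is finite, $M_v\subseteq Y_t$ for all sufficiently large $v<t$. If $Y_t=X$, stop and put $\lambda=t$. Otherwise choose $y\in Y_t$ and put
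\[
M_t=y*(X\setminus Y_t).
\]
This set is attainable, hence coherent. Let $s,x,A$ be as in $(P_t)$. Then $A\subseteq X\setminus Y_t$, and $y\in M_v$ for some $v$ with $s<v<t$. By $(Q_v)$ and (AGM), $x*A=y*A=A\cap M_t$.

{\em Termination.} We claim that $|Y_t|\ge j+1$ whenever the construction reaches a non-zero multiple $t$ of $\omega^j$, $j\ge1$. For $j=1$, note that $M_v=\{x\}$ implies $x\notin M_{v+1}$. Now let $t$ be a non-zero multiple of $\omega^{j+1}$. Choose $s<t$ such that $M_v\subseteq Y_t$ for $s\le v<t$, and a multiple $u$ of $\omega^j$ with $s<u<t$. Then $Y_u$ and $M_u$ are disjoint subsets of $Y_t$, so $|Y_t|>|Y_u|$. The claim follows. Hence the construction stops at some $\lambda\le\omega^{k-1}$, and the result is a script.

{\em Agreement.} The script and the given operator start with the same belief set. Suppose they agree on $\sigma$, with $p(\sigma)=(s,K)$. If $A$ meets $K$, both continue with $K\cap A$. Otherwise the script moves to some $(t,A\cap M_t)$. For $x\in K$, Lemma~\ref{le:c1}(2) and $(P_t)$ give $K*A=x*A=A\cap M_t$. So they agree on all sequences.\qed

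\section{Three Classes of Agents}

\subsection{Starting from the Trivial Belief Set}

\begin{theorem}\label{th:blank}
Let $k\ge3$. The memoryless preferred history operators with $[\eps]=X$ are exactly those given by
\begin{equation}\label{eq:fl}
K*A=\begin{cases}K\cap A&\mbox{if }K\cap A\ne\emptyset,\\ \min(A,\preceq)&\mbox{otherwise,}\end{cases}
\end{equation}
where $\preceq$ is a total preorder on $X$ in which only minimal models may be tied. There are $\lfloor(e-1)\,k!\rfloor$ of them.
\end{theorem}

\begin{proof}
Take such an operator. All non-empty sets are attainable. Put $y\preceq z$ iff $y\le_x z$ for some $x\ne y,z$. By Lemma~\ref{le:c1}(3), the choice of $x$ is immaterial, and $\preceq$ is total. If distinct $y,z$ are tied and $x$ is a third model, then (Tie) gives $y\le_z x$. So a tied model $y$ satisfies $y\preceq x$ for all $x$.

Suppose that $a\preceq b\preceq c$ and $c\prec a$. These models are distinct. As $c\prec a$, the model $a$ is tied with no other, so $a\prec b$. For the same reason $b\prec c$. This is a triangle in $[\eps]$, contrary to (Tri). Thus $\preceq$ is transitive, and Lemma~\ref{le:c1}(2) gives~(\ref{eq:fl}).

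Conversely, let $\preceq$ be as stated. For (AGM), put $K$ first and order the rest by $\preceq$. For (C1), which is also proved in~\cite{FL}, let $B\subseteq A$. If $B$ meets $K*A$, both $(K*A)*B$ and $K*B$ equal $(K*A)\cap B$. Otherwise $B$ misses $K$ too, and both equal $\min(B,\preceq)$. If $b\sim_a c$ with $b\ne c$, then $b$ is $\preceq$-minimal, which gives (Tie). Transitivity gives (Tri). Now apply Theorem~\ref{th:main}.

Different preorders give different operators, since $k\ge3$. There are $k!/j!$ admissible preorders with $j$ minimal models, and $\sum_{j=1}^k k!/j!=\lfloor(e-1)\,k!\rfloor$.
\end{proof}

For a language with two propositional variables this leaves 41 operators.

\subsection{Complete Beliefs}

Call an operator {\em complete} iff every $[\sigma]$ is a singleton. In this case lack of memory can be relaxed to (I4). As remarked after Lemma~2.3 of~\cite{BLS}, the general semantics provides a weakened form of that postulate. The next theorem says what the full postulate adds.

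\begin{theorem}\label{th:i4}
For a complete operator, not necessarily memoryless, the following are equivalent.
\begin{enumerate}
\item It is a preferred history operator and satisfies (I4).
\item It satisfies (C1), (I4), and $[\sigma\cdot A]\subseteq A$ for all $\sigma$ and $A$.
\item It is the operator of a script whose entries are singletons.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{le:rho} leads from 1 to 2. Since (Tie) holds vacuously, Lemma~\ref{le:punctual} and Theorem~\ref{th:script} lead from 3 to 1. Assume 2, and write $\sigma\equiv\sigma'$ iff $[\sigma\cdot\tau]=[\sigma'\cdot\tau]$ for all $\tau$. We define finite sequences $\sigma_t$, with $[\sigma_t]=\{m_t\}$, such that
\begin{equation}\label{eq:skip}
\sigma_s\cdot A\equiv\sigma_t\cdot A\quad\mbox{if $s\le t$ and $A$ contains no $m_v$ with $s\le v<t$.}
\end{equation}
Let $\sigma_0=\eps$. For $t>0$, choose $u<t$ so that $Y_t=\{m_v:u\le v<t\}$ is as small as possible. If $Y_t=X$, stop. In that case $t$ is a limit, and every model occurs cofinally. Otherwise put $\sigma_t=\sigma_u\cdot(X\setminus Y_t)$.

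Let $s<t$ and $A$ be as in~(\ref{eq:skip}). Then $A\subseteq X\setminus Y_t$, so $\sigma_t\cdot A\equiv\sigma_u\cdot A$ by (C1). Also $A$ contains no $m_v$ with $\min(s,u)\le v<t$. So $\sigma_u\cdot A\equiv\sigma_s\cdot A$ by the induction hypothesis, and~(\ref{eq:skip}) is maintained. Since $m_t\notin Y_t$ at every stage, the termination argument of Theorem~\ref{th:main} applies. We obtain a script $(\{m_t\})_{t<\lambda}$.

If $t\ge s$ is least with $m_t\in A$, then $\sigma_s\cdot A\equiv\sigma_t\cdot A\equiv\sigma_t$, by~(\ref{eq:skip}) and (I4). By induction on length, $\sigma\equiv\sigma_{d(\sigma)}$ for all $\sigma$. So the script defines the given operator.
\end{proof}

Without memory, the script has a finite description.

\begin{definition}
A {\em hierarchy of cycles} is a family of non-empty subsets of $X$, together with an {\em exit} $\ex(C)\in X\setminus C$ for each member $C\ne X$, such that:
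\begin{enumerate}
\item $X$ and all singletons are members, and any two members are nested or disjoint;
\item the {\em children} of each non-singleton member, that is, the maximal members properly contained in it, can be listed as $C_1,\dots,C_m$ with $\ex(C_i)\in C_{i+1}$, indices taken modulo $m$.
\end{enumerate}
\end{definition}

A hierarchy defines $x*A$ by the following rule. Start at $x$. As long as the current model is outside $A$, replace it by the exit of the largest member that contains it and misses $A$.

To see that the rule stops, let $D$ be the smallest member that contains the current model and meets $A$. The rule goes round the children of $D$ until it enters one that meets $A$, and then $D$ becomes smaller. This also shows that the rule never leaves a member that meets $A$.

\begin{theorem}\label{th:cycles}
This rule gives a bijection between pairs consisting of an initial model and a hierarchy of cycles, and complete memoryless preferred history operators.
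\end{theorem}

\begin{proof}
For complete operators (Tie) and (Tri) are vacuous. By Theorem~\ref{th:main}, we have to describe the singleton-valued operations $x*A$ that satisfy (AGM) and (C1). The initial model is arbitrary.

Take such an operation. Its preorders $\le_x$ are linear. Call a non-empty set $C$ a {\em block} iff it is an initial segment of $\le_x$ for every $x\in C$. The blocks satisfy condition~1 of the definition. For a block $C\ne X$, put $\ex(C)=x*(X\setminus C)$ with $x\in C$. By Lemma~\ref{le:c1}(1), this does not depend on $x$. By (C1),
\begin{equation}\label{eq:exit}
x*A=\ex(C)*A\quad\mbox{if $x\in C$ and $A\cap C=\emptyset$.}
\end{equation}

Let $D$ be a non-singleton block. Its children partition it, and the exit of each child lies in another child. Following exits, we find a cycle of at least two children. Let $D'$ be their union. Take $x,y\in D'$ and $A=\{y\}\cup(X\setminus D')$. Repeated use of~(\ref{eq:exit}) gives $x*A=x'*A$ for some $x'$ in the child containing $y$. That child is a block, so $x'*A=y$. Hence $D'$ is a block. It properly contains a child of $D$, so $D'=D$. The blocks therefore form a hierarchy, and by~(\ref{eq:exit}) its rule computes $*$.

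Conversely, take a hierarchy and define $*$ by its rule. Then~(\ref{eq:exit}) holds for every member $C$. To see this, let $C'\supseteq C$ be the largest member missing $A$. If $C'=C$, the first move from $x$ is to $\ex(C)$. Otherwise $\ex(C)\in C'$, and the first moves from $x$ and from $\ex(C)$ coincide.

For $B\subseteq A$, it follows that no move made in computing $x*A$ changes the outcome for $B$. This is (C1). In particular, $x*A\in B\subseteq A$ implies $x*B=x*A$. List the models by repeatedly applying $x*{}$ to the set of those not yet listed. The list starts with $x$, and $x*A$ is its first element in $A$. This is (AGM).

It remains to recover the hierarchy from $*$. Every member is a block, because the rule never leaves a member that meets $A$. Its exit is $x*(X\setminus C)$ for $x\in C$. Suppose a block $D'$ is not a member, and let $D$ be the smallest member containing it. Blocks that meet are nested, so $D'$ is the union of at least two children of $D$, but not of all. Some child $C\subsetneq D'$ then has its exit outside $D'$. For $x\in C$, this contradicts the fact that $D'$ is an initial segment of $\le_x$.
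\end{proof}

A single cycle through all models is one example. Another has the members $\{x_1,\dots,x_i\}$ with exit $x_{i+1}$, and the singletons $\{x_i\}$, $i\ge2$, with exit $x_1$. It resolves every surprise by the fixed order $x_1<\dots<x_k$.

\subsection{Finite Ranks}

The scripts above may be transfinite. We end by showing that infinite ranks can seldom be avoided.

\begin{theorem}\label{th:finite}
Let $k\ge3$. A memoryless operator is defined by a ranking with values in the natural numbers iff $K*A=K\cap A$ whenever this is non-empty, and one of the following holds.
\begin{enumerate}
\item $[\eps]=X$, and $K*A=A$ whenever $K\cap A=\emptyset$.
\item There are a cyclic permutation $\pi$ of all of $X$ and a model $x$ such that $[\eps]$ is $\{x\}$ or $\{x,\pi(x)\}$. Whenever $K\cap A=\emptyset$, the result $K*A$ is the first element of $A$ reached from $K$ by iterating $\pi$.
\end{enumerate}
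There are $2\cdot k!+1$ such operators.
\end{theorem}

\begin{proof}
Suppose the ranks are natural numbers. Then
\begin{equation}\label{eq:notrap}
\mbox{there are no distinct $x,y,z$ with $y<_x z$ and $x<_y z$.}
\end{equation}
Otherwise the beliefs along $x\cdot\{y,z\}\cdot\{x,z\}\cdot\{y,z\}\cdots$ alternate between $x$ and $y$. By Lemma~\ref{le:rho}(2,3), $\rho$ increases strictly at every step after the first. But the single history $x\cdot z$ explains all these sequences, so $\rho$ is bounded on them.

Draw an edge from $x$ to each member of $S(x)$. Let $Y$ be a minimal non-empty set with no outgoing edge. It is strongly connected and has at least two elements. Suppose $z\notin Y$. We show $y<_x z$ for all $x,y\in Y$, by induction on the distance from $x$ to $y$. For distance at most one this is clear, as $z\notin S(x)$. Otherwise let $x'\in S(x)$ be the next vertex on a shortest path. Then $x*\{x',y,z\}=\{x'\}$, so $x*\{y,z\}=x'*\{y,z\}=\{y\}$. This completes the induction and contradicts~(\ref{eq:notrap}). Hence $Y=X$.

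Suppose that $|S(a)|\ge2$ for some $a$. Put $N(x)=S(x)\cup\{x\}$. If $a\in S(x)$, then (Tie) gives $b\le_x a$ for all $b\in S(a)$. So $N(a)\subseteq N(x)$, and $|S(x)|\ge2$ too. Following edges backwards, we find that $|S(x)|\ge2$ for all $x$, and that $N(y)\subseteq N(x)$ for every edge from $x$ to $y$. By strong connectivity all $N(x)$ coincide, and so they equal $X$. By Lemma~\ref{le:c1}(2), $K*A=A$ whenever $K\cap A=\emptyset$. Finally (Tie) gives $b\le_{[\eps]}a$ for all $a,b$, so $[\eps]=X$. This is case~1.

Otherwise every $S(x)$ is a singleton, and $S$ is a cyclic permutation $\pi$. By (C1), $x*A=\pi(x)*A$ for $x\notin A$. With Lemma~\ref{le:c1}(2), this gives the rule of case~2. Suppose $[\eps]$ contains distinct $x,y$ that are not neighbours on the cycle. Then $\pi(x)$ and $\pi(y)$ lie outside $\{x,y\}$, and $\le_x$ and $\le_y$ order them differently. This contradicts Lemma~\ref{le:c1}(3). Three models are pairwise neighbours only if $k=3$, and then they form a triangle. So $[\eps]$ has the stated form.

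Conversely, the operator of case 1 has the script $X,X,\dots$ of length $\omega$, and clearly satisfies (Tie). An operator of case 2 has the script
\[
[\eps],\ \{\pi(x)\},\ \{\pi^2(x)\},\ \dots
\]
of length $\omega$, and satisfies (Tie) vacuously. By Theorem~\ref{th:script}, each is defined by the ranking $(d(h),|h|)$, where now $d(h)$ is finite. The map $h\mapsto d(h)^2+|h|$ is also a ranking. Under any ranking, a preferred history has no two equal adjacent models. Such histories satisfy $1\le|h|\le d(h)+1$, so the two rankings order them in the same way. They therefore define the same operator.

There are $(k-1)!$ cycles, each with $2k$ initial belief sets, and one operator in case~1. All these operators are different.
\end{proof}

\section{Conclusion}

Belief sets can serve as epistemic states in the preferred history semantics, and for finitely many models four postulates say exactly when. The agents concerned behave as if the course of the world were known in advance, and only its progress were uncertain.

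The result also supports the misgivings of~\cite{BLS} about such agents. Suppose there are at least three models, the agent starts with no information, and its ranks are natural numbers. By Theorem~\ref{th:finite}, its only way to do without memory is to give up all its beliefs at every surprise.

We have not treated infinite sets of models. Nor have we characterized the preferred history operators that satisfy (I4) while having both memory and incomplete beliefs. Theorem~\ref{th:script} covers only those among them that come from a script.

\end{document}
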